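# AN ELEMENTARY PROOF OF ASYMPTOTIC NORMALITY FOR STATIONARY MCKEAN-VLASOV EQUATIONS WITH POLYNOMIAL INTERACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genon-Catalot and Larédo proposed an explicit estimator of the polynomial interaction of a stationary McKean-Vlasov equation observed on $[0,2T]$. They proved that it is consistent and asymptotically Gaussian, whether or not the mean of the process is known. We give a short proof of both results by elementary stochastic calculus, with no ergodic theorem, mixing property or spectral theory. It rests on a tail inequality for the stationary density and an exact formula for the estimation error. Once the process is stationary, only the sign of the leading coefficient of the interaction is used. January 2027.

**Keywords and phrases:** McKean-Vlasov equation, polynomial interaction, two-step estimator, Poisson equation, asymptotic normality.

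**AMS Classification.** 60J60, 60F05, 62F12, 62M05.

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Inference in centered stationary regime. 4. Inference in noncentered stationary regime. 5. Concluding remarks. 6. Proofs. 7. Appendix. References.

## 1. Introduction

A McKean-Vlasov equation describes a typical member of a large population of interacting particles (McKean, 1966). Statistical work on such populations began with Kasonga (1990), who observed all the particles. For a single particle observed over a long time, Pavliotis and Zanoni (2022, 2025) studied a method of moments and a linearized likelihood, and Genon-Catalot and Larédo (2024) inserted a kernel density estimator into the likelihood. Recursive estimators based on a few particles are studied by Sharrock *et al.* (2026).

This note concerns the estimator of Genon-Catalot and Larédo (2022), cited below as [GL]. Their model is

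$$dX_t=-(\Phi\star\mu_t)(X_t)\,dt+\sigma\,dW_t,\qquad \mu_t=\mathcal L(X_t), \tag{1}$$

$$\Phi(x)=\sum_{j=0}^{k-1}f_{2j+1}x^{2j+1}, \tag{2}$$

where $\sigma>0$, $W$ is a Brownian motion for a filtration $(\mathcal F_t)$, and $X$ is continuous and adapted. The unknown vector $\mathbf f=(f_1,f_3,\dots,f_{2k-1})^\top$ satisfies

$$f_1>0,\qquad f_3,\dots,f_{2k-1}\ge0. \tag{3}$$

In stationary regime, the drift is a polynomial whose coefficients involve $\mathbf f$ and the stationary moments. The method of [GL] estimates the moments on $[0,T]$ and the drift on $[T,2T]$, then solves for $\mathbf f$. The main result of that paper is consistency and asymptotic normality at rate $\sqrt T$, for a centered process (Theorem 1) and for a process with unknown mean (Theorem 2). We know of no proof besides theirs. Our numbering and comparisons refer to the first HAL version of [GL].

Their proof uses positive recurrence and the ergodic theorem. It solves the Poisson equation in the $L^2$ domain of the generator, through a $\rho$-mixing criterion and the resulting spectral gap (Genon-Catalot *et al.*, 2000). It then expands the estimator and controls the remainders. When the mean is unknown, the analysis is repeated with binomial expansions.

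We simplify this in three places.

- The stationary density $u$ satisfies $u(x+t)\le e^{-t}u(x)$ for large $x$ and all $t\ge0$. With Itô's formula, this gives both the strong law and the central limit theorem for time averages.
- The estimation error satisfies an exact identity, (15) below. Theorem 1 follows from it by Slutsky's lemma, with no remainder term and no rate for the empirical Gram matrix.
- Each of the four statistics in that identity is a polynomial in the centering constant. Theorem 2 then reduces to checking that two derivatives tend to zero, which they do by parity.

The tools are classical, and our contribution is the shorter route. Converting a time integral into a martingale by a Poisson equation is standard: see Kutoyants (2004, Chapter 1) and Cattiaux *et al.* (2012). Growth bounds for the solution are due to Pardoux and Veretennikov (2001) in any dimension. In dimension one, reading them from the explicit formula is routine in Stein's method (*e.g.* Braverman, 2017, Appendix B). The explicit formula, the merging of the two halves of the sample into one stochastic integral, and the vanishing of odd moments are all used in [GL]. Our treatment of the mean is an instance of the orthogonality principle of Neyman (1959). Passing through the times $n^2$ to obtain a strong law is a textbook device.

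Section 2 contains the assumptions and the limit theorems for time averages. The two main theorems are stated in Sections 3 and 4 and discussed in Section 5. Section 6 gives the proofs. Section 7 proves the usual central limit theorem for stochastic integrals, so that the argument is complete.

## 2. Probability preliminaries

### 2.1. Assumptions

We work under two conditions.

- **[H1]** The polynomial $\Phi$ in (2) is nonzero and has a positive leading coefficient. Its degree may be less than $2k-1$.
- **[H2]** (Stationary regime with mean $m$.) For all $t\ge0$, $X_t$ has density $u(\cdot-m)$, where $u$ is an even probability density such that $\int|\Phi|u<\infty$ and

$$u(x)=u(0)\exp\Big(-\frac2{\sigma^2}\int_0^x(\Phi\star u)(y)\,dy\Big). \tag{4}$$

These conditions cover the setting of [GL]. Clearly (3) implies [H1]. Under (3), it is known that (4) has exactly one even solution among such densities, and that the solution of (1) with initial density $u(\cdot-m)$ is unique and keeps this density at all times (Benachour *et al.*, 1998; Malrieu, 2003; Cattiaux *et al.*, 2008). This is the result by which [GL] define their stationary regime. It serves only to identify that regime with [H2] and is not used below.

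Put $Y_t=X_t-m$ and $b=-\Phi\star u$. Then each $Y_t$ has density $u>0$, and

$$dY_t=b(Y_t)\,dt+\sigma\,dW_t,\qquad \frac{\sigma^2}2u'=bu. \tag{5}$$

Expanding $\Phi(x-y)$ shows that $b$ is an odd polynomial with the same leading term as $-\Phi$.

### 2.2. Time averages

Let $\mathcal P$ be the algebra of continuous functions on $\mathbb R$ with polynomial growth. For $h\in\mathcal P$, set $\langle h\rangle=\int h(x)u(x)\,dx$ and

$$Sh(x)=\frac{2}{\sigma^2u(x)}\int_x^{\infty}\big(h(y)-\langle h\rangle\big)u(y)\,dy=-\frac{2}{\sigma^2u(x)}\int_{-\infty}^x\big(h(y)-\langle h\rangle\big)u(y)\,dy. \tag{6}$$

Both operations act entrywise on vectors and matrices. Primes denote derivatives, and Gaussian laws may be degenerate.

**Lemma 1.** *Assume [H1]-[H2] and let $h\in\mathcal P$. Then $hu$ is integrable and $Sh\in\mathcal P$. If $h$ is even (resp. odd), then $Sh$ is odd (resp. even). Moreover,*

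$$\int_0^T\big(h(Y_s)-\langle h\rangle\big)ds=\sigma\int_0^TSh(Y_s)\,dW_s+R_T,\qquad \sup_{T\ge0}\mathbb ER_T^2<\infty. \tag{7}$$

**Proposition 1.** *Assume [H1]-[H2] and let $h,\phi$ be vectors with entries in $\mathcal P$. The following hold as $T\to\infty$.*

*(i) Almost surely,*

$$\frac1T\int_0^Th(Y_s)\,ds\to\langle h\rangle,\qquad \frac1T\int_0^Th(Y_s)\,dW_s\to0,$$

*and likewise with $\int_T^{2T}$ in place of $\int_0^T$.*

*(ii) The pair*

$$\Big(\frac1{\sqrt T}\int_0^T\big(h(Y_s)-\langle h\rangle\big)ds,\ \ \frac{\sigma}{\sqrt T}\int_T^{2T}\phi(Y_s)\,dW_s\Big)$$

*converges in law to a pair of independent centered Gaussian vectors, with covariance matrices $\sigma^2\langle Sh\,(Sh)^\top\rangle$ and $\sigma^2\langle\phi\phi^\top\rangle$.*

## 3. Inference in centered stationary regime

### 3.1. The drift

Let $z(x)=(x,x^3,\dots,x^{2k-1})^\top$. For $\mathbf v=(v_0,\dots,v_{k-1})$, let $M^{(\mathbf v)}$ be the upper triangular matrix with entries

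$$M^{(\mathbf v)}(i,j)=-\binom{2j+1}{2(j-i)}v_{j-i},\qquad 0\le i\le j\le k-1. \tag{8}$$

Set

$$A(y)=M^{(1,y^2,\dots,y^{2k-2})},\qquad M=\langle A\rangle,\qquad \Psi=\langle zz^\top\rangle.$$

The last two matrices are called $M_k(\mathbf f)$ and $\Psi(\mathbf f)$ in [GL]. The matrix $M$ is invertible, being triangular with diagonal entries $-1$. The matrix $\Psi$ is positive definite, since $a^\top z$ is a nonzero polynomial for $a\ne0$.

The binomial formula gives $z(x)^\top A(y)\mathbf f=-\frac12[\Phi(x-y)+\Phi(x+y)]$. Integrating in $y$ against the even density $u$, we obtain

$$b(x)=z(x)^\top M\mathbf f. \tag{9}$$

### 3.2. The estimator

For a centering constant $c\in\mathbb R$, define

$$\begin{gathered}M_T(c)=\frac1T\int_0^TA(X_s-c)\,ds,\qquad \Psi_T(c)=\frac1T\int_T^{2T}(zz^\top)(X_s-c)\,ds,\\ Z_T(c)=\frac1T\int_T^{2T}z(X_s-c)\,dX_s,\end{gathered} \tag{10}$$

and

$$\mathbf f_T(c)=M_T(c)^{-1}\Psi_T(c)^{-1}Z_T(c). \tag{11}$$

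The inverses exist almost surely for the same reasons as above. For $\Psi_T(c)$, note that the path on $[T,2T]$ is continuous with positive quadratic variation, so its range contains an interval.

When $m=0$, the estimator of [GL] is $\widehat{\mathbf f}_T=\mathbf f_T(0)$. In their notation, let $g'_\ell$ be the image of $x\mapsto x^{2\ell}$ under $S$, and put

$$\beta(x)=M^{-1}M^{(0,g_1'(x),\dots,g'_{k-1}(x))}\mathbf f,\qquad \Sigma=M^{-1}\Psi^{-1}(M^{-1})^\top+\langle\beta\beta^\top\rangle. \tag{12}$$

The matrix $\Sigma$ is finite by Lemma 1.

**Theorem 1.** *Assume [H1]-[H2] with $m=0$. Then $\widehat{\mathbf f}_T\to\mathbf f$ almost surely, and*

$$\sqrt T(\widehat{\mathbf f}_T-\mathbf f)\to_{\mathcal L}\mathcal N_k(0,\sigma^2\Sigma).$$

## 4. Inference in noncentered stationary regime

When $m$ is unknown, the estimators of [GL] are

$$\widehat m_T=\frac1T\int_0^TX_s\,ds,\qquad \widetilde{\mathbf f}_T=\mathbf f_T(\widehat m_T).$$

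Since $Z_T(c)$ is a polynomial in $c$ and $\widehat m_T$ is $\mathcal F_T$-measurable, substituting $c=\widehat m_T$ before or after stochastic integration gives the same result. Let $h_0'$ be the image of $x\mapsto x$ under $S$.

**Theorem 2.** *Assume [H1]-[H2]. Then $(\widehat m_T,\widetilde{\mathbf f}_T)\to(m,\mathbf f)$ almost surely, and*

$$\sqrt T\begin{pmatrix}\widehat m_T-m\\ \widetilde{\mathbf f}_T-\mathbf f\end{pmatrix}\to_{\mathcal L}\mathcal N_{1+k}\left(0,\ \sigma^2\begin{pmatrix}\langle(h_0')^2\rangle&0\\0&\Sigma\end{pmatrix}\right).$$

In [GL], the off-diagonal block is written as $\langle h_0'\beta\rangle$. We show in the proof that this integral is zero, so the two statements agree.

**Example.** For $k=1$ and $\Phi(x)=fx$, the density $u$ is that of $\mathcal N(0,\sigma^2/(2f))$. Then $M=-1$, $\Psi=\sigma^2/(2f)$, $\beta=0$ and $h_0'=1/f$. The limiting variances are $\sigma^2/f^2$ and $2f$, the usual values for the Ornstein-Uhlenbeck process.

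## 5. Concluding remarks

The proofs use only equation (5) and the fact that each $Y_t$ has density $u$. Even the Markov property is not needed. No separate ergodic theorem is required because $\mathcal P$ is stable under $S$ and under products: formula (7) for $h$ produces a martingale, and the same formula for $(Sh)^2$ gives the limit of its bracket.

Monotonicity of $\Phi$ and uniqueness of $u$ play no part either. The theorems therefore hold when $f_1=0$, or when lower coefficients of $\Phi$ are negative, for any solution satisfying [H2]. We make no claim about existence or uniqueness of such solutions outside (3).

## 6. Proofs

Constants $C$ may depend on $h$, $u$ and $\sigma$, and may change from line to line.

**Proof of Lemma 1.** By (5) and [H1], $u'/u=2b/\sigma^2$ tends to $-\infty$ at $+\infty$. Choose $x_0>0$ such that $u'/u\le-1$ on $[x_0,\infty)$. Then

$$u(x+t)\le e^{-t}u(x),\qquad x\ge x_0,\ t\ge0. \tag{13}$$

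As $u$ is even, all its moments are finite. If $|h(x)|\le C(1+|x|^p)$, the first formula in (6) and (13) give

$$|Sh(x)|\le C\int_0^\infty\big(1+(x+t)^p\big)e^{-t}\,dt\le C(1+x^p),\qquad x\ge x_0.$$

The second formula gives the symmetric bound for $x\le-x_0$. Since $Sh$ is $C^1$, it belongs to $\mathcal P$. The change of variable $y\mapsto-y$ in (6) gives the parity statement.

Differentiating $u\,Sh$ and using (5), we find

$$\frac{\sigma^2}2(Sh)'+b\,Sh=-(h-\langle h\rangle).$$

Itô's formula for the $C^2$ function $G(x)=\int_0^xSh(y)\,dy$ is therefore (7), with $R_T=G(Y_0)-G(Y_T)$. As $G\in\mathcal P$, we have $\mathbb ER_T^2\le4\langle G^2\rangle<\infty$. □

**Proof of Proposition 1.** (i) We may take $h$ scalar. Let $I_t$ be either $\int_0^th(Y_s)\,dW_s$ or $\int_0^t(h(Y_s)-\langle h\rangle)\,ds$, and put

$$J_n=\sup_{n^2\le t\le(n+1)^2}|I_t|,\qquad n\ge1.$$

We claim that $\mathbb EJ_n^2\le Cn^2$. In the first case, this follows from Doob's inequality and the Itô isometry. In the second case,

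$$J_n\le|I_{n^2}|+\int_{n^2}^{(n+1)^2}|h(Y_s)-\langle h\rangle|\,ds.$$

The first term has $L^2$ norm at most $Cn$ by (7). The second has $L^2$ norm at most $C(2n+1)$ by Minkowski's inequality. This proves the claim.

Hence $\sum_nJ_n^2/n^4$ has finite expectation. So $J_n/n^2\to0$ almost surely, and $I_t/t\to0$ almost surely. For the interval $[T,2T]$, take differences.

(ii) By linearity and the Cramér-Wold device, it suffices to take $h,\phi$ scalar and to find the limit of the sum of the two components. By (7), this sum is $\int_0^{2T}H^T_s\,dW_s+o_P(1)$, where

$$H_s^T=\frac\sigma{\sqrt T}\Big(Sh(Y_s)\mathbf 1_{\{s\le T\}}+\phi(Y_s)\mathbf 1_{\{s>T\}}\Big).$$

Since $(Sh)^2$ and $\phi^2$ belong to $\mathcal P$, part (i) gives

$$\int_0^{2T}(H_s^T)^2\,ds\to\sigma^2\langle(Sh)^2\rangle+\sigma^2\langle\phi^2\rangle\quad\text{a.s.}$$

Lemma 2 of the Appendix completes the proof. □

**Proof of Theorem 1.** We treat $\mathbf f_T(m)$ for arbitrary $m$. Define

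$$N_T(c)=Z_T(c)-\Psi_T(c)M\mathbf f,\qquad D_T(c)=(M_T(c)-M)\mathbf f. \tag{14}$$

Then $\Psi_T(c)^{-1}N_T(c)-D_T(c)=\Psi_T(c)^{-1}Z_T(c)-M_T(c)\mathbf f$, so that

$$\mathbf f_T(c)-\mathbf f=M_T(c)^{-1}\big[\Psi_T(c)^{-1}N_T(c)-D_T(c)\big]. \tag{15}$$

By (5) and (9),

$$N_T(c)=\frac1T\int_T^{2T}z(X_s-c)\Big\{\big[b(Y_s)-b(X_s-c)\big]ds+\sigma\,dW_s\Big\}. \tag{16}$$

In particular,

$$N_T(m)=\frac\sigma T\int_T^{2T}z(Y_s)\,dW_s,\qquad D_T(m)=\frac1T\int_0^T\big(A(Y_s)\mathbf f-\langle A\mathbf f\rangle\big)ds.$$

Proposition 1(i) gives

$$\big(M_T(m),\Psi_T(m),N_T(m),D_T(m)\big)\to(M,\Psi,0,0)\quad\text{a.s.} \tag{17}$$

By (15), $\mathbf f_T(m)\to\mathbf f$ almost surely.

Since $S$ is linear and $S1=0$, definition (12) says that $S(A\mathbf f)=M\beta$. Proposition 1(ii), with $h=A\mathbf f$ and $\phi=z$, yields $\sqrt T(D_T(m),N_T(m))\to_{\mathcal L}(D,N)$. Here $D$ and $N$ are independent, centered and Gaussian, with covariances $\sigma^2M\langle\beta\beta^\top\rangle M^\top$ and $\sigma^2\Psi$. By (15), (17) and Slutsky's lemma,

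$$\sqrt T(\mathbf f_T(m)-\mathbf f)\to_{\mathcal L}M^{-1}(\Psi^{-1}N-D)\sim\mathcal N_k(0,\sigma^2\Sigma).\qquad\square$$

**Proof of Theorem 2.** Let $\delta_T=\widehat m_T-m=T^{-1}\int_0^TY_s\,ds$. Apply Proposition 1 with $h(x)=(x,A(x)\mathbf f)$ and $\phi=z$. It shows that $\delta_T\to0$ almost surely and that

$$\sqrt T\big(\delta_T,D_T(m),N_T(m)\big)\to_{\mathcal L}(\xi,D,N). \tag{18}$$

The limit is centered Gaussian, $N$ is independent of $(\xi,D)$, and

$$\mathbb E\xi^2=\sigma^2\langle(h_0')^2\rangle,\qquad \mathbb E(\xi D)=\sigma^2M\langle h_0'\beta\rangle.$$

By Lemma 1, $h_0'$ is even and $\beta$ is odd. Thus $\langle h_0'\beta\rangle=0$, and $\xi,D,N$ are independent.

It remains to replace $m$ by $\widehat m_T$ in (17) and (18). The statistics $M_T(c)$, $\Psi_T(c)$, $N_T(c)$ and $D_T(c)$ are polynomials in $c-m$ of degree at most $4k-2$. By (10), (14) and (16), their coefficients are fixed linear combinations of averages of the two kinds in Proposition 1(i), with polynomial integrands. All these coefficients therefore converge almost surely. As $\delta_T\to0$, (17) holds at $\widehat m_T$, and (15) gives $\widetilde{\mathbf f}_T\to\mathbf f$ almost surely.

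The coefficients of $c-m$ in $D_T(c)$ and $N_T(c)$ are

$$D_T'(m)=-\frac1T\int_0^TA'(Y_s)\mathbf f\,ds,\qquad N_T'(m)=\frac1T\int_T^{2T}(zb')(Y_s)\,ds-\frac\sigma T\int_T^{2T}z'(Y_s)\,dW_s.$$

The functions $A'$ and $zb'$ are odd, so both coefficients tend to zero almost surely by Proposition 1(i). The terms of higher degree are $O(\delta_T^2)$ at $c=\widehat m_T$. Hence, almost surely,

$$D_T(\widehat m_T)-D_T(m)=\delta_T\,o(1),\qquad N_T(\widehat m_T)-N_T(m)=\delta_T\,o(1).$$

Since $\sqrt T\delta_T=O_P(1)$, (18) also holds with $D_T$ and $N_T$ evaluated at $\widehat m_T$. By (15) and Slutsky's lemma,

$$\sqrt T\big(\widehat m_T-m,\ \widetilde{\mathbf f}_T-\mathbf f\big)\to_{\mathcal L}\big(\xi,\ M^{-1}(\Psi^{-1}N-D)\big),$$

which has the stated law. □

## 7. Appendix

The following lemma is classical (see *e.g.* Kutoyants, 2004, Chapter 1), as is its proof by an exponential martingale.

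**Lemma 2.** *For each $T$, let $H^T$ be a real progressively measurable process such that $Q_T=\int_0^{2T}(H_s^T)^2ds$ is almost surely finite. If $Q_T$ converges in probability to a constant $v\ge0$, then $\int_0^{2T}H_s^T\,dW_s\to_{\mathcal L}\mathcal N(0,v)$.*

**Proof.** Let $\tau=2T\wedge\inf\{t\le 2T:\int_0^t(H_s^T)^2ds\ge v+1\}$, and put

$$U_T=\int_0^\tau H_s^T\,dW_s,\qquad q_T=\int_0^\tau(H_s^T)^2\,ds=Q_T\wedge(v+1).$$

For $\theta\in\mathbb R$, the local martingale

$$\exp\Big(i\theta\int_0^{t\wedge\tau}H^T_s\,dW_s+\frac{\theta^2}2\int_0^{t\wedge\tau}(H^T_s)^2\,ds\Big)$$

is bounded, so $\mathbb E\exp(i\theta U_T+\theta^2q_T/2)=1$. By bounded convergence,

$$\big|e^{\theta^2v/2}\,\mathbb Ee^{i\theta U_T}-1\big|\le\mathbb E\big|e^{\theta^2v/2}-e^{\theta^2q_T/2}\big|\to0.$$

Thus $U_T\to_{\mathcal L}\mathcal N(0,v)$. Finally, $U_T$ equals $\int_0^{2T}H_s^T\,dW_s$ on the event $\{Q_T<v+1\}$, whose probability tends to one. □
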